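\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lmo}{LMO}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Alternating Rotations:\\ the sharp rate for intersecting convex sets by linear minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Pokutta and Weismantel showed that two compact convex sets, accessible only by linear minimization, can be intersected at rate $O(1/t)$ by calling their oracles in turn. We determine the best possible dimension-free rate, including its leading constant, for every split of the calls and every distance between the sets. Suppose the sets have diameters $D_P,D_Q$ and receive $p,q$ calls, and put $\sigma^2=D_P^2/(2p)+D_Q^2/(2q)$. For sets at distance at most $\delta$, the least squared distance that a deterministic algorithm can guarantee is $\delta^2+(\kappa(\delta/\sigma)+o(1))\sigma^2$, for an explicit function $\kappa$ increasing from $1$ to $\pi^2/4$. The optimal algorithm stores a constant number of vectors, and it beats every method that calls the two oracles simultaneously, by a factor of up to $2$. We also find the sharp price of alternating rarely and the sharp cost of certifying disjointness.
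\end{abstract}

\section{Introduction}

Let $P,Q\subseteq\RR^n$ be nonempty compact convex sets of diameters at most $D_P$ and $D_Q$. We study the task of finding
\[
  \hat x\in P,\quad \hat y\in Q\qquad\text{with $\norm{\hat x-\hat y}$ as small as possible,}
\]
together with a separating hyperplane if the sets are disjoint. Each set is given by one of its points and a \emph{linear minimization oracle} (LMO). For this model Braun, Pokutta and Weismantel \cite{BPW} introduced \emph{Alternating Linear Minimizations} (ALM), in which every projection of von Neumann's method becomes one Frank--Wolfe step. Their main estimate \cite[Proposition~4.1]{BPW}, derived from the analysis of cyclic block-coordinate conditional gradients in \cite{BPS}, is that after $t$ calls to each oracle
\begin{equation}\label{eq:alm}
  \norm{x_t-y_t}^2\le\dist(P,Q)^2+\frac{4(1+2\sqrt2)(D_P^2+D_Q^2)}{t+2}.
\end{equation}

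Another approach regards $P\times Q$ or $P-Q$ as a single feasible region. We call such methods \emph{simultaneous}, as they fix the objectives for both oracles before seeing either answer. The oldest include Gilbert's algorithm \cite{Gilbert}, for which the usual Frank--Wolfe analysis \cite{Jaggi} gives the error term $4(D_P+D_Q)^2/(t+2)$. Linear convergence is possible if the rate may depend on the dimension \cite{LSW,HWP} or on condition numbers of polytopes \cite{IMCWP}. Random and flexible orders of the calls are analyzed in \cite{LJSP,BHPW}. Conditional gradient sliding \cite{LZ} and the approximate Douglas--Rachford method \cite{DFU} spend many calls on each of a sequence of projection problems.

In high dimension the order $1/t$ cannot be improved, as a simplex shows \cite{Jaggi,Lan}; see \cite{GL,Pokutta} for recent lower bounds on curved sets. This does not tell us what the optimal rate is, how it depends on the two budgets and on the distance, or whether alternating is better than calling simultaneously. We answer these questions with matching upper and lower bounds, in the spirit of Drori's exact complexity of smooth minimization \cite{Drori}.

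\subsubsection*{Contribution}

\paragraph{The optimal rate}
With $p$ calls to $P$ and $q$ calls to $Q$, let
\begin{equation}\label{eq:sigma}
  \sigma^2=\frac{D_P^2}{2p}+\frac{D_Q^2}{2q}.
\end{equation}
Theorem~\ref{thm:main} shows that for sets at distance at most $\delta$ the best guarantee on $\norm{\hat x-\hat y}^2$ is $\delta^2+(\kappa(\delta/\sigma)+o(1))\sigma^2$, with $\kappa$ defined in \eqref{eq:kappa}. Thus each oracle pays only for its own diameter. For $p=q=t$, the constant $4(1+2\sqrt2)\approx15.3$ in \eqref{eq:alm} becomes asymptotically $\pi^2/8$ in general and $1/2$ for intersecting sets, and neither can be lowered. In the intersecting case a parameter-free method is optimal up to \emph{two iterations} (Propositions~\ref{prop:reflect} and~\ref{prop:lower}).

\paragraph{Alternating is strictly better}
Every deterministic simultaneous method obeys the same lower bound with $(D_P+D_Q)^2$ in place of $D_P^2+D_Q^2$ (Remark~\ref{rem:compare}). For equal diameters, it therefore needs asymptotically twice as many calls as ours in the worst case, however much it computes between calls.

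\paragraph{Few alternations}
Suppose the calls are grouped into $k$ rounds, each visiting both sets once, and the starting point is at distance $R$ from $P\cap Q$. The order $1/k^2$ of the resulting extra error is familiar from sliding \cite{LZ}. We show that the sharp trade-off is $R^2/(4k^2)+\kappa(R/(2k\sigma))\sigma^2$, with the same function $\kappa$, in the regime of Theorem~\ref{thm:rounds}.

\paragraph{Certifying disjointness}
To tell intersecting sets from sets at distance at least $\delta$, it is necessary and sufficient to make $(1+o(1))(D_P+D_Q)^2/(2\delta^2)$ calls in total (Corollary~\ref{cor:decide}). The bound in \cite[Corollary~4.4]{BPW} is $13.5(1+2\sqrt2)(D_P^2+D_Q^2)/\delta^2$.

\subsubsection*{Outline}
Section~\ref{sec:reflect} presents a simple method based on reflections, whose proof is the model for the general algorithm in Section~\ref{sec:rotate}. Section~\ref{sec:lower} constructs hard instances, and Section~\ref{sec:rates} matches the bounds.

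\subsubsection*{Preliminaries}
We write $\lmo_P(c)$ for an arbitrary minimizer of $\ip{c}{\cdot}$ over $P$. Norms are Euclidean for vectors and Frobenius for matrices. An \emph{algorithm} is deterministic, starts from given points $x_0\in P$ and $y_0\in Q$, and must return $\hat x\in P$ and $\hat y\in Q$ for every pair of sets obeying the diameter bounds. It may know all parameters, and only its oracle calls are counted. Worst cases range over all dimensions. A \emph{round} is a nonempty block of calls to $Q$ followed by a nonempty block of calls to $P$.

For $r>0$ define $\vartheta=\vartheta(r)\in(0,\pi/2)$ and $\kappa(r)$ by
\begin{equation}\label{eq:kappa}
  \vartheta(\tan\vartheta-\vartheta)=r^2,\qquad
  \kappa(r)=\vartheta^2+\vartheta\cot\vartheta,
\end{equation}
and let $\kappa(0)=1$. The derivative of $\vartheta^2+\vartheta\cot\vartheta$ is $(\sin2\vartheta-2\vartheta\cos2\vartheta)/(2\sin^2\vartheta)>0$. Hence $\kappa$ is continuous and increasing, with limit $\pi^2/4$ at infinity. Substitution gives
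\begin{equation}\label{eq:V}
  r^2+\kappa(r)=\frac{\vartheta}{\sin\vartheta\cos\vartheta}
  =\frac{r^2+\vartheta^2}{\sin^2\vartheta}.
\end{equation}

\section{Alternating Reflections}\label{sec:reflect}

The Peaceman--Rachford method \cite{LM} reflects a point through its projections onto the two sets in turn; see \cite{DY} for rates of its averages. Algorithm~\ref{alg:reflect} replaces each projection by one Frank--Wolfe step of full length, taken from the previous answer of the same oracle. Bounding a running sum of oracle answers is the idea behind herding \cite{Welling,BLO}, and predicting an answer by its predecessor is the idea behind optimistic online learning \cite{RS}.

\begin{algorithm}[H]
\caption{Alternating Reflections}\label{alg:reflect}
\begin{algorithmic}[1]
\Require $x_0\in P$, $y_0\in Q$
\State $\xi_0\gets x_0$, \ $u_0\gets x_0$, \ $v_0\gets y_0$
\For{$t=1,2,\dots$}
  \State $v_t\gets\lmo_Q(v_{t-1}-\xi_{t-1})$, \ $\eta_t\gets2v_t-\xi_{t-1}$
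  \State $u_t\gets\lmo_P(u_{t-1}-\eta_t)$, \ $\xi_t\gets2u_t-\eta_t$
  \State $x_t\gets\frac1{2t}\sum_{i=1}^t(u_{i-1}+u_i)$, \ $y_t\gets\frac1t\sum_{i=1}^tv_i$, \ $g_t\gets\frac1{t^2}\sum_{i=1}^t(\xi_{i-1}-v_i)$
\EndFor
\end{algorithmic}
\end{algorithm}

The diameters enter the analysis through the following estimate.

\begin{lemma}\label{lem:telescope}
Let $w_0,\dots,w_m,x$ lie in a set of diameter at most $D$, and let $\lambda\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. Then
\[
  \sum_{j=1}^m\lambda_j\ip{w_j-w_{j-1}}{w_j-x}
  \le\frac\lambda2\bigl((m+1)D^2-\norm{w_0-x}^2\bigr).
\]
\end{lemma}
\begin{proof}
With $d_j=\norm{w_j-x}^2$ we have
\begin{equation}\label{eq:three}
  2\ip{w_j-w_{j-1}}{w_j-x}=\norm{w_j-w_{j-1}}^2+d_j-d_{j-1}.
\end{equation}
The first terms have weighted sum at most $m\lambda D^2$. Setting $\lambda_{m+1}=0$, the others have weighted sum $\sum_j(\lambda_j-\lambda_{j+1})(d_j-d_0)\le\lambda(D^2-d_0)$.
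\end{proof}

\begin{proposition}[Convergence of Alternating Reflections]\label{prop:reflect}
For every $t\ge1$, Algorithm~\ref{alg:reflect} has $x_t\in P$, $y_t\in Q$ and
\begin{equation}\label{eq:reflect}
  \norm{x_t-y_t}^2\le\frac{t+1}{2t^2}(D_P^2+D_Q^2)+\min_{x\in P,\,y\in Q}\ip{g_t}{x-y}.
\end{equation}
In particular, if $P\cap Q\ne\emptyset$ and $t\ge2$, then $\norm{x_t-y_t}^2\le(D_P^2+D_Q^2)/(2(t-1))$.
\end{proposition}
\begin{proof}
The iterates are convex combinations of points of the respective sets. Fix $x\in P$ and $y\in Q$. Expanding the squares and using optimality of the answers,
\begin{align*}
  \norm{\eta_i-y}^2-\norm{\xi_{i-1}-y}^2&=4\ip{v_i-\xi_{i-1}}{v_i-y}\le4\ip{v_i-v_{i-1}}{v_i-y},\\
  \norm{\xi_i-x}^2-\norm{\eta_i-x}^2&=4\ip{u_i-\eta_i}{u_i-x}\le4\ip{u_i-u_{i-1}}{u_i-x}.
\end{align*}
Replacing $y$ by $x$ on the left of the first line adds $4\ip{\xi_{i-1}-v_i}{x-y}$. Sum the first line over $i\le t$ and the second over $i<t$. By Lemma~\ref{lem:telescope} and $\xi_0=u_0$,
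\[
  \norm{\eta_t-x}^2\le2tD_P^2+2(t+1)D_Q^2+4t^2\ip{g_t}{x-y}.
\]
Since $u_t$ is the midpoint of $\xi_t$ and $\eta_t$, the second line for $i=t$ and \eqref{eq:three} give
\[
  \norm{u_t-\eta_t}^2=\tfrac12\norm{\xi_t-x}^2+\tfrac12\norm{\eta_t-x}^2-\norm{u_t-x}^2
  \le\norm{\eta_t-x}^2+D_P^2.
\]
Unrolling the recursion shows $u_t-\eta_t=2t(x_t-y_t)$, which proves \eqref{eq:reflect}. For intersecting sets take $x=y$ and use $(t+1)/t^2<1/(t-1)$.
\end{proof}

\section{The Alternating Rotations algorithm}\label{sec:rotate}

A reflection through a point can be viewed as a half turn. To call one oracle several times in a row, we replace it by several smaller rotations. A second, slow rotation will account for the distance between the sets. Both are encoded by the motion of two vectors in $\RR^3$, which step like the feet of a pair of compasses.

A \emph{walk} is a sequence of pairs $(a_j,b_j)\in\RR^3\times\RR^3$, $0\le j\le N$, such that each step changes just one of the two vectors, and $\norm{a_j}$, $\norm{b_j}$, $\ip{a_j}{b_j}$ do not depend on $j$. Algorithm~\ref{alg:rotate} follows a walk and maintains an $n\times3$ matrix, using $O(n)$ operations per call.

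\begin{algorithm}[H]
\caption{Alternating Rotations}\label{alg:rotate}
\begin{algorithmic}[1]
\Require $x_0\in P$, $y_0\in Q$, a walk $(a_j,b_j)_{j=0}^N$
\State $W_0\gets x_0(a_0-b_0)^\top$, \ $u\gets x_0$, \ $v\gets y_0$
\For{$j=1,\dots,N$}
  \If{$a_j\ne a_{j-1}$}
    \State $\omega\gets a_j-a_{j-1}$
    \State $u\gets\lmo_P(W_{j-1}\omega+\frac12\norm\omega^2u)$, \ $W_j\gets W_{j-1}+u\omega^\top$
  \Else
    \State $\omega\gets b_j-b_{j-1}$
    \State $v\gets\lmo_Q(-W_{j-1}\omega+\frac12\norm\omega^2v)$, \ $W_j\gets W_{j-1}-v\omega^\top$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The purpose of the walk conditions is that a single call controls the following potential for all pairs $(x,y)$ at once.

\begin{lemma}\label{lem:potential}
Fix $x\in P$, $y\in Q$, and let $M_j=W_j-xa_j^\top+yb_j^\top$. If step $j$ moves $a$ by $\omega$ and replaces $u$ by $u'$, then
\[
  \norm{M_j}^2-\norm{M_{j-1}}^2\le\norm\omega^2\ip{u'-u}{u'-x}.
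\]
If it moves $b$ by $\omega$ and replaces $v$ by $v'$, the bound is $\norm\omega^2\ip{v'-v}{v'-y}$.
\end{lemma}
\begin{proof}
In the first case the walk conditions give $\ip{a_{j-1}}\omega=-\frac12\norm\omega^2$ and $\ip{b_{j-1}}\omega=0$. Thus $M_{j-1}\omega=c+\frac12\norm\omega^2(x-u)$, where $c$ is the objective sent to the oracle. As $M_j=M_{j-1}+(u'-x)\omega^\top$,
\[
  \norm{M_j}^2-\norm{M_{j-1}}^2=2\ip c{u'-x}+\norm\omega^2\ip{u'-u}{u'-x},
\]
and $\ip c{u'-x}\le0$. The second case is the same computation for $-M_j$.
\end{proof}

We now choose the walk. It depends on positive integers $k,p,q$, with $k$ dividing $p$ and $q$, and on angles $\alpha,\Theta\in(0,\pi/2]$. Put
\[
  \beta=\frac\Theta{2k},\qquad\rho=\frac{\tan\beta}{\sin\alpha},\qquad
  \mu=\sqrt{1+\rho^2},\qquad\alpha'=\arccos(\cos\alpha\cos\beta).
\]
Then $\alpha\le\alpha'\le\pi/2$, and $\sin^2\alpha'=\sin^2\beta+\cos^2\beta\sin^2\alpha$ yields
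\begin{equation}\label{eq:sine}
  \rho\sin\alpha'=\mu\sin\beta.
\end{equation}
Let $\br(\theta)=(\cos\theta,\sin\theta,0)$, with derivative $\br'(\theta)$, and let $\bff=(0,0,1)$. With $\theta_i=(2i-1)\beta$ define
\[
  B_i=\br(2i\beta),\qquad
  A_i=\sec\beta\,\br(\theta_i)+\rho\cos\alpha\,\bff,\qquad
  \bd_i=\frac{\rho\cos\alpha\,\br(\theta_i)-\sec\beta\,\bff}\mu.
\]
The vectors $A_i/\mu$, $\br'(\theta_i)$, $\bd_i$ are orthonormal. Start at $(a_0,b_0)=(A_1,B_0)$. In round $i=1,\dots,k$, first move $b$ in $q/k$ equal steps along the arc
\begin{equation}\label{eq:arcb}
  b(\psi)=\frac{A_i}{\mu^2}+\frac\rho\mu\bigl(\sin\psi\,\br'(\theta_i)+\cos\psi\,\bd_i\bigr),\qquad-\alpha'\le\psi\le\alpha'.
\end{equation}
Then move $a$ in $p/k$ equal steps along the arc
\begin{equation}\label{eq:arca}
  a(\psi)=B_i+\rho\bigl(\sin\psi\,\br'(2i\beta)+\cos\psi\,\bff\bigr),\qquad-\alpha\le\psi\le\alpha.
\end{equation}
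In the last round the $p/k$ steps cover only $-\alpha\le\psi\le0$. So $N=p+q$, $b_N=\br(\Theta)$ and $a_N=b_N+\rho\bff$. The unit vector $\be=\br'(\Theta)$ is orthogonal to $a_N$ and $b_N$.

\begin{lemma}\label{lem:walk}
This is a walk with $\norm{b_j}=\ip{a_j}{b_j}=1$ and $\norm{a_j}=\mu$. Each arc has length at most $2\rho\alpha$. Every step $\omega$ satisfies $\ip\omega\be\ge0$, and $\ip{a_0-b_0}\be\ge0$.
\end{lemma}
\begin{proof}
In the basis $A_i/\mu,\br'(\theta_i),\bd_i$, the vector $\br(\theta_i\pm\beta)$ has coordinates $(1/\mu,\pm\sin\beta,\rho\cos\alpha'/\mu)$. By \eqref{eq:sine}, the arc \eqref{eq:arcb} therefore runs from $B_{i-1}$ to $B_i$. Since $\rho\sin\alpha=\tan\beta$, the full arc \eqref{eq:arca} runs from $A_i$ to $A_{i+1}$. The norms and inner products are read off the two parametrizations.

The arc \eqref{eq:arca} has length $2\rho\alpha=2\alpha\tan\beta/\sin\alpha$, and \eqref{eq:arcb} has length $2\alpha'\sin\beta/\sin\alpha'$. We need $\alpha'\cos\beta/\sin\alpha'\le\alpha/\sin\alpha$. If $\alpha=\pi/2$, this holds because $\alpha'=\pi/2$. Otherwise, after multiplication by $\cos\alpha$, it reads $\alpha'\cot\alpha'\le\alpha\cot\alpha$, which follows from $\alpha'\ge\alpha$.

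Along \eqref{eq:arca}, the derivative of $\ip{a(\psi)}\be$ is $\rho\cos\psi\cos(\Theta-2i\beta)\ge0$. Along \eqref{eq:arcb}, put $\chi=\Theta-\theta_i\in[\beta,\Theta-\beta]$. The derivative of $\ip{b(\psi)}\be$ is $\rho/\mu$ times
\begin{align*}
  \cos\psi\cos\chi+\frac{\rho\cos\alpha}\mu\sin\psi\sin\chi
  &\ge\cos\alpha'\cos\chi-\frac{\rho\cos\alpha}\mu\sin\alpha'\sin\chi\\
  &=\cos\alpha\cos(\beta+\chi)\ge0.
\end{align*}
Finally, $\ip{a_0-b_0}\be=\tan\beta\cos\Theta\ge0$.
\end{proof}

To define the output, give the answer obtained in a step $\omega$ the weight $\ip\omega\be$, and give $x_0$ the weight $\ip{a_0-b_0}\be$. These weights are nonnegative. They sum to $\ip{a_N-b_0}\be=\sin\Theta$ over $P$ and to $\ip{b_N-b_0}\be=\sin\Theta$ over $Q$. The output consists of the weighted averages $\hat x\in P$ and $\hat y\in Q$, and the vector $g=W_Nb_N$. By construction, $W_N\be=\sin\Theta\,(\hat x-\hat y)$.

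\begin{theorem}[Convergence of Alternating Rotations]\label{thm:rotate}
Let $\bar\sigma^2=\frac{p+1}{2p^2}D_P^2+\frac{q+1}{2q^2}D_Q^2$. With the above walk, Algorithm~\ref{alg:rotate} makes $p$ calls to $P$ and $q$ calls to $Q$ in $k$ rounds. For all $x\in P$ and $y\in Q$,
\begin{multline}\label{eq:master}
  \sin^2\Theta\,\norm{\hat x-\hat y}^2+\norm{g-(x-y)}^2\\
  \le\norm{x-y}^2+\frac{(2k\tan\beta)^2}{\sin^2\alpha}
  \left(\alpha^2\bar\sigma^2+\frac{\norm{x_0-x}^2}{4k^2}\right).
\end{multline}
For $p=q=k=t$ and $\alpha=\Theta=\pi/2$, moreover,
\begin{equation}\label{eq:balanced}
  \norm{\hat x-\hat y}^2\le\dist(P,Q)^2+2(t+1)\tan^2\Bigl(\frac\pi{4t}\Bigr)(D_P^2+D_Q^2).
\end{equation}
\end{theorem}
\begin{proof}
We have $M_0=(x_0-x)(a_0-b_0)^\top-(x-y)b_0^\top$, where $a_0-b_0$ has norm $\rho$ and is orthogonal to $b_0$. Hence $\norm{M_0}^2=\rho^2\norm{x_0-x}^2+\norm{x-y}^2$. The vectors $\be$ and $b_N$ are orthonormal, with $M_N\be=\sin\Theta\,(\hat x-\hat y)$ and $M_Nb_N=g-(x-y)$. So $\norm{M_N}^2$ is at least the left side of \eqref{eq:master}.

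The step lengths of $a$ are nonincreasing and those of $b$ are constant. If they are at most $L_P$ and $L_Q$, then Lemmas~\ref{lem:potential} and~\ref{lem:telescope} give
\[
  \norm{M_N}^2\le\norm{x-y}^2+\Bigl(\rho^2-\frac{L_P^2}2\Bigr)\norm{x_0-x}^2
  +\frac{p+1}2L_P^2D_P^2+\frac{q+1}2L_Q^2D_Q^2.
\]
By Lemma~\ref{lem:walk} we may take $L_P=2k\rho\alpha/p$ and $L_Q=2k\rho\alpha/q$, which gives \eqref{eq:master}. All arcs have radius at most $\rho$, so we may also take $L_P=L_Q=2\rho$. With a closest pair $(x,y)$ this gives \eqref{eq:balanced}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We use a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}. An instance consists of two lists of points, beginning with $x_0$ and $y_0$, and two \emph{targets} $x^*$ and $y^*$. Let $P',Q'$ be the convex hulls of the lists, and set
\[
  P=\conv(P'\cup\{x^*\}),\qquad Q=\conv(Q'\cup\{y^*\}).
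\]
All points have prescribed coordinates in an orthonormal family, whose members are placed in $\RR^n$ only during the run.

The adversary first releases $x_0,y_0$ and places the basis vectors occurring in them. At each call it releases a point $w$ from the list of the set being called, by default the next one. It places the basis vectors newly occurring in $w$ orthogonally to all those placed before and to all objectives received so far, the current one included. It answers with the best released point of that list. Any remaining basis vectors are placed in the same way at the end. For $N$ calls, dimension $n\ge2N+3$ suffices in all our instances.

\begin{lemma}\label{lem:resist}
Suppose that, at every call, the target and all unreleased points of the called set agree with $w$ in every coordinate placed before the call. Then the answers are valid for both $(P,Q)$ and $(P',Q')$. If $P,Q$ obey the diameter bounds, the output satisfies $\norm{\hat x-\hat y}\ge\dist(P',Q')$.
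\end{lemma}
\begin{proof}
An objective is orthogonal to every basis vector placed at or after its call. So the target and the unreleased points have the same objective value as $w$, and the answer is optimal. The algorithm returns the same output for both pairs of sets, which forces $\hat x\in P'$ and $\hat y\in Q'$.
\end{proof}

For a simultaneous method, the lemma holds with each pair of calls treated as a single call with two objectives. Part~(a) below is a two-set form of the simplex example \cite{Jaggi,Lan}.

\begin{proposition}\label{prop:lower}
Consider an algorithm making at most $N$ calls, and let $n\ge2N+3$. Each of the following bounds holds on some pair of intersecting sets.
\begin{enumerate}
\item[(a)] $\norm{\hat x-\hat y}^2\ge\frac{D_P^2}{2(p+1)}+\frac{D_Q^2}{2(q+1)}$, where $p,q$ are the numbers of calls made to $P,Q$.
\item[(b)] $\norm{\hat x-\hat y}^2\ge\frac{(D_P+D_Q)^2}{2(t+1)}$, if the calls come in $t$ simultaneous pairs.
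\item[(c)] $\norm{\hat x-\hat y}^2\ge\frac{R^2}{4k^2}$ with $\dist(x_0,P\cap Q)\le R$, if the calls come in $k$ rounds and $0<R\le\min\{D_P,D_Q\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\gamma_P=D_P/\sqrt2$ and $\gamma_Q=D_Q/\sqrt2$. We apply Lemma~\ref{lem:resist} three times.

(a) Take the lists $\gamma_Pe_0,\dots,\gamma_Pe_p$ and $\gamma_Qe_0',\dots,\gamma_Qe_q'$, extended as the calls arrive, and both targets $0$. The squared distance of $P'$ and $Q'$ is $\gamma_P^2/(p+1)+\gamma_Q^2/(q+1)$.

(b) Take the lists $\gamma_Pe_j$ and $-\gamma_Qe_j$ for $0\le j\le t$, and both targets $0$. Every point of $P'-Q'$ has inner product $\gamma_P+\gamma_Q$ with $\sum_je_j$.

(c) Let $\epsilon=R/\sqrt{2k}$ and $w_j=\epsilon(e_1+\dots+e_j)$ for $0\le j\le2k$. The list of $P$ consists of the points with even index, and that of $Q$ of those with odd index. Both targets are $w_{2k}$, and all distances are at most $R$. At every call of the $j$th block use $w=w_j$. The vector $\sum_{j=1}^{2k}(-1)^{j+1}e_j$ has inner product $0$ with all of $P'$ and $\epsilon$ with all of $Q'$. Hence $\dist(P',Q')\ge\epsilon/\sqrt{2k}=R/(2k)$.
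\end{proof}

To match the entire function $\kappa$, we shear the simplex.

\begin{lemma}[Sheared simplex]\label{lem:shear}
Fix $r>0$ and $\nu\in\{1,2\}$, and put $V=r^2+\kappa(r)$. For every $m$ there are $s,\ell\in\RR^m$ such that the points $w_j=e_j+\sum_{i<j}s_ie_i$, $1\le j\le m$, satisfy, as $m\to\infty$,
\[
  \max_j\lvert\ip\ell{w_j}-1\rvert\to0,\qquad
  \frac{\norm\ell^2}m\to\frac1V,\qquad
  m\norm s^2\to\nu^2r^2.
\]
If $\nu=2$, then also $\ip\ell s=0$.
\end{lemma}
\begin{proof}
Let $\vartheta=\vartheta(r)$, $h=\nu\vartheta/m$ and $\phi_j=\vartheta-(j-\frac12)h$. The $\phi_j$ are the midpoints of an equal subdivision of $[0,\vartheta]$ if $\nu=1$, and of $[-\vartheta,\vartheta]$ if $\nu=2$. Set
\[
  s_j=h\tan\phi_j,\qquad\ell_j=\cos\vartheta\sec\phi_j.
\]
Comparing Riemann sums with integrals gives, uniformly in $j$,
\begin{gather*}
  h\sum_{i<j}\tan\phi_i\sec\phi_i=\sec\vartheta-\sec\phi_j+O(h),\\
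  h\sum_i\sec^2\phi_i=\nu\tan\vartheta+O(h),\qquad
  h\sum_i\tan^2\phi_i=\nu(\tan\vartheta-\vartheta)+O(h).
\end{gather*}
By \eqref{eq:kappa} and \eqref{eq:V}, these are the three limits. For $\nu=2$ the terms of $\ip\ell s$ cancel under $\phi\mapsto-\phi$.
\end{proof}

\section{Optimal rates}\label{sec:rates}

Assume $D_P+D_Q>0$. Let $\mathcal E(p,q,\delta)$ be the infimum, over algorithms making at most $p$ calls to $P$ and $q$ calls to $Q$ in any adaptive order, of the worst case of $\norm{\hat x-\hat y}^2$ over instances with $\dist(P,Q)\le\delta$. Recall $\sigma$ from \eqref{eq:sigma}.

\begin{theorem}[Optimal rate for two sets]\label{thm:main}
As $\min\{p,q\}\to\infty$, uniformly in $D_P$, $D_Q$ and $\delta\ge0$,
\[
  \mathcal E(p,q,\delta)=\delta^2+\bigl(\kappa(\delta/\sigma)+o(1)\bigr)\sigma^2.
\]
If no bound on the distance is given, the best guarantee on $\norm{\hat x-\hat y}^2-\dist(P,Q)^2$ is $(\pi^2/4+o(1))\sigma^2$. Algorithm~\ref{alg:rotate} attains both rates.
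\end{theorem}
\begin{proof}
\emph{Upper bound.} By symmetry let $p\le q$. Take $k=\lceil p^{3/4}\rceil$ and $\alpha=p^{-1/8}$, and round the budgets down to multiples of $k$. Each of the ratios $\bar\sigma^2/\sigma^2$, $\alpha^2/\sin^2\alpha$ and $2k\tan\beta/\Theta$ is then $1+O(p^{-1/4})$. Moreover,
\[
  \frac{\norm{x_0-x}^2}{4k^2\sin^2\alpha}=O(D_P^2p^{-5/4})=O(p^{-1/4})\sigma^2.
\]
So \eqref{eq:master} gives, for all $x\in P$, $y\in Q$ and with an absolute implied constant,
\begin{equation}\label{eq:clean}
  \sin^2\Theta\,\norm{\hat x-\hat y}^2+\norm{g-(x-y)}^2
  \le\norm{x-y}^2+\bigl(1+O(p^{-1/4})\bigr)\Theta^2\sigma^2.
\end{equation}
Insert a closest pair. For $\delta>0$ choose $\Theta=\vartheta(\delta/\sigma)$, and use \eqref{eq:V} and $\Theta/\sin\Theta\le\pi/2$. For $\delta=0$ choose $\Theta=p^{-1/8}$. For unknown distance choose $\Theta=\pi/2$.

\emph{Lower bound.} Fix $r>0$. Take two sheared simplices with $\nu=1$ on disjoint sets of basis vectors, with $m=p+1$ and $m=q+1$. In each, the points $w_j$ form the list and $s$ is the target. Lemma~\ref{lem:resist} applies for any order of the calls. Since $\norm s\to0$, each hull has diameter $\sqrt2+o(1)$. Scale them to diameters $D_P$ and $D_Q$. The two sets lie in orthogonal subspaces, so Lemma~\ref{lem:shear} and the Cauchy--Schwarz inequality give
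\begin{equation}\label{eq:hard}
  \norm{x^*-y^*}^2=(r^2+o(1))\sigma^2,\qquad
  \dist(P',Q')^2\ge(r^2+\kappa(r)-o(1))\sigma^2,
\end{equation}
uniformly in $D_P,D_Q$. For $r=0$, the instance in Proposition~\ref{prop:lower}(a) has these properties with $x^*=y^*$.

Translating $Q$ along a new basis vector adds the same amount to both squared distances in \eqref{eq:hard}. Whenever $\norm{x^*-y^*}\le\delta$, we can therefore make this distance equal to $\delta$ and conclude
\begin{equation}\label{eq:low}
  \mathcal E(p,q,\delta)\ge\delta^2+(\kappa(r)-o(1))\sigma^2.
\end{equation}

For uniformity in $\delta$, fix $\epsilon>0$. Let $r_0<r_1<\cdots$ be the finitely many solutions of $\kappa(r_i)=1+i\epsilon$, $i=0,1,\dots$, and let $i$ be largest with $r_i\le\delta/\sigma$. Use $r=r_{i-1}$, or $r=0$ if $i=0$. Once $\min\{p,q\}$ exceeds a threshold depending only on $\epsilon$, we have $\norm{x^*-y^*}\le\delta$ and the $o(1)$ in \eqref{eq:low} is at most $\epsilon$. As $\kappa(r)\ge\kappa(\delta/\sigma)-2\epsilon$, the first claim follows. Letting $\delta\to\infty$ gives the lower bound for unknown distance.
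\end{proof}

\begin{remark}[Comparison to ALM and to simultaneous methods]\label{rem:compare}
Since $\tan(\pi/(4t))\le1/t$, the bound \eqref{eq:balanced} improves \eqref{eq:alm} for every $t\ge1$. Its error term is asymptotically $12.4$ times smaller, but the horizon $t$ must be fixed in advance. For intersecting sets Algorithm~\ref{alg:reflect} needs no horizon and gains a factor of $30.6$. By Proposition~\ref{prop:lower}(a), it achieves in $t+2$ iterations whatever any algorithm can guarantee in $t$.

For a simultaneous method, run the lower bound of Theorem~\ref{thm:main} with one sheared simplex, scaled positively for $P$ and negatively for $Q$, as in Proposition~\ref{prop:lower}(b). Then \eqref{eq:hard}, and hence the lower bound, holds with $\sigma^2=(D_P+D_Q)^2/(2t)$. If both diameters are positive, no such method attains our rate.
\end{remark}

\subsection{Few alternations}

Let the sets intersect, with $\dist(x_0,P\cap Q)\le R$. Taking $x=y$ in \eqref{eq:master} gives
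\begin{equation}\label{eq:rounds}
  \norm{\hat x-\hat y}^2\le\frac{1+O(\Theta^2)}{\sin^2\alpha}
  \left(\frac{R^2}{4k^2}+\alpha^2\bar\sigma^2\right),
\end{equation}
where $\Theta$ may be as small as we like. For $\alpha=\pi/2$ the first term is $R^2/(4k^2)$, exactly the lower bound of Proposition~\ref{prop:lower}(c). The other values of $\alpha$ are optimal when the two terms are comparable.

\begin{theorem}[Trade-off between calls and rounds]\label{thm:rounds}
Fix $D_P,D_Q,r>0$. Let $k\to\infty$, let $p,q$ be multiples of $k$ with $k^2/\min\{p,q\}\to0$, and put $R=2kr\sigma$. Consider algorithms with $k$ rounds, each of $q/k$ calls to $Q$ and $p/k$ calls to $P$. Over intersecting sets with $\dist(x_0,P\cap Q)\le R$, their best guarantee on $\norm{\hat x-\hat y}^2$ is
\[
  \frac{R^2}{4k^2}+\bigl(\kappa(r)+o(1)\bigr)\sigma^2.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:rounds} and \eqref{eq:V}, with $\Theta=1/k$ and $\alpha=\vartheta(r)$.

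For the lower bound fix $\zeta\in(0,1)$, and put
\[
  \gamma_P=\frac{\zeta D_P}{\sqrt2},\qquad\gamma_Q=\frac{\zeta D_Q}{\sqrt2},\qquad
  \tau_P=\frac{\gamma_P^2}p,\qquad\tau_Q=\frac{\gamma_Q^2}q.
\]
Thus $\tau_P+\tau_Q=\zeta^2\sigma^2$. Give each block $i=1,\dots,2k$ its own basis vectors and a sheared simplex $(s^i,\ell^i,w^i_j)$ with $\nu=2$ and $m$ equal to the length of the block. Let $\gamma_i=\gamma_Q$ for odd $i$ and $\gamma_i=\gamma_P$ for even $i$, and set $z_i=\sum_{l\le i}\gamma_ls^l$. The $j$th call of block $i$ releases $z_{i-1}+\gamma_iw^i_j$. Both targets are $z=z_{2k}$. The starting points are $x_0=\lambda e'$ and $y_0=\lambda e''$, where $e',e''$ are two more basis vectors and $\lambda=\sqrt k\,\sigma$. At each call, the point being released and all later ones agree with $z$ in the coordinates already placed, as Lemma~\ref{lem:resist} requires.

The block lengths tend to infinity, so Lemma~\ref{lem:shear} gives
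\[
  \norm z^2=(4r^2+o(1))k^2(\tau_P+\tau_Q)=(\zeta^2+o(1))R^2.
\]
Also $\lambda=o(R)$ and $R\to0$. Hence eventually $\norm{x_0-z}\le R$. Each point defining $P$ is within $o(1)$ of $0$ or of $\gamma_P$ times a basis vector, and likewise for $Q$. So the diameter bounds eventually hold too.

Consider the vector
\[
  L=\tau_P\Bigl(\frac{e'}\lambda+\sum_{i\text{ even}}\frac{\ell^i}{\gamma_P}\Bigr)
   -\tau_Q\Bigl(\frac{e''}\lambda+\sum_{i\text{ odd}}\frac{\ell^i}{\gamma_Q}\Bigr).
\]
It is orthogonal to every $z_i$, since $\ip{\ell^i}{s^i}=0$. Its inner products are therefore $(1+o(1))\tau_P$ on $P'$ and $-(1+o(1))\tau_Q$ on $Q'$. With $V=r^2+\kappa(r)$,
\[
  \norm L^2=(1/V+o(1))(\tau_P+\tau_Q)+O(\sigma^2/k).
\]
Consequently $\dist(P',Q')^2\ge(V-o(1))\zeta^2\sigma^2$. Let $\zeta\to1$.
\end{proof}

\subsection{Emptiness of intersection}

The vectors $g$ and $g_t$ supply separating hyperplanes.

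\begin{corollary}[Cost of certifying $P\cap Q=\emptyset$]\label{cor:decide}
Fix $D_P,D_Q>0$ and let $\delta\to0$. The least total number of calls that distinguishes $P\cap Q\ne\emptyset$ from $\dist(P,Q)\ge\delta$ in all dimensions is
\[
  (1+o(1))\frac{(D_P+D_Q)^2}{2\delta^2}.
\]
In the second case, this many calls also yield $g$ with $\ip g{x-y}>0$ for all $x\in P$, $y\in Q$.
\end{corollary}
\begin{proof}
Fix $\epsilon>0$, and let $p$ and $q$ be $D_P$ and $D_Q$ times $(1+\epsilon)(D_P+D_Q)/(2\delta^2)$, rounded up. Then $\sigma^2\le\delta^2/(1+\epsilon)$. For small $\Theta$ and $\delta$, expanding the square in \eqref{eq:clean} gives
\[
  \norm{\hat x-\hat y}^2<\delta^2+\frac2{\sin^2\Theta}\ip g{x-y}\qquad(x\in P,\ y\in Q).
\]
If the sets intersect, then $\norm{\hat x-\hat y}<\delta$. If their distance is at least $\delta$, then $\norm{\hat x-\hat y}\ge\delta$, and so $g$ separates them.

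Conversely, after $N=p+q$ calls, the answers in Proposition~\ref{prop:lower}(a) are valid both for an intersecting pair and for a pair at squared distance
\[
  \frac{D_P^2}{2(p+1)}+\frac{D_Q^2}{2(q+1)}\ge\frac{(D_P+D_Q)^2}{2(N+2)}.
\]
A correct decision requires this to be less than $\delta^2$.
\end{proof}

Algorithm~\ref{alg:reflect} gives certificates without knowledge of any parameter. For polytopes we use the recovery step of \cite[Section~4.2]{BPW}. As there, let $\varepsilon_{PQ}$ be the least positive distance between the hull of some vertices of $P$ and the hull of some vertices of $Q$.

\begin{corollary}[Parameter-free certificates]\label{cor:free}
Run Algorithm~\ref{alg:reflect}.
\begin{enumerate}
\item[(a)] If $P\cap Q=\emptyset$, then $g_t$ strictly separates the sets for every $t\ge1+\frac{D_P^2+D_Q^2}{2\dist(P,Q)^2}$.
\item[(b)] Let $P,Q$ be intersecting polytopes, and let the starting points and answers be vertices. Then $\conv\{u_0,\dots,u_t\}$ meets $\conv\{v_1,\dots,v_t\}$ for every $t\ge1+\frac{D_P^2+D_Q^2}{2\varepsilon_{PQ}^2}$, so a linear program finds a point of $P\cap Q$.
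\end{enumerate}
\end{corollary}
\begin{proof}
In (a), the first term on the right of \eqref{eq:reflect} is less than $\dist(P,Q)^2\le\norm{x_t-y_t}^2$, so the second term is positive. In (b), inequality \eqref{eq:reflect} gives $\norm{x_t-y_t}<\varepsilon_{PQ}$, so the two hulls are at distance zero.
\end{proof}

Testing both certificates costs two calls and one linear program. If this is done whenever $t$ is a perfect square, the algorithm stops after $2T+O(\sqrt T)$ calls, where $T$ is the applicable threshold in Corollary~\ref{cor:free}. The leading constants $27(1+2\sqrt2)$ and $16(1+2\sqrt2)$ in \cite[Proposition~4.8]{BPW} thus both become $1$, at the price of $O(\sqrt T)$ linear programs instead of $O(\log T)$.

Our lower bounds concern deterministic algorithms in dimension proportional to the number of calls. We leave open the sharp constants in lower dimension, and the best constant for unknown distance when the horizon is not fixed in advance.

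\begin{thebibliography}{99}\small
\bibitem{BLO} F.~Bach, S.~Lacoste-Julien and G.~Obozinski. On the equivalence between herding and conditional gradient algorithms. \emph{ICML}, 2012.
\bibitem{BPS} A.~Beck, E.~Pauwels and S.~Sabach. The cyclic block conditional gradient method for convex optimization problems. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{BHPW} G.~Braun, J.~Halbey, S.~Pokutta and Z.~Woodstock. Flexible block-iterative analysis for the Frank--Wolfe algorithm. arXiv:2409.06931.
\bibitem{BPW} G.~Braun, S.~Pokutta and R.~Weismantel. Alternating linear minimization: inspired by von Neumann's alternating projections. arXiv:2212.02933.
\bibitem{DY} D.~Davis and W.~Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{DFU} R.~D\'iaz Mill\'an, O.~P.~Ferreira and J.~Ugon. Approximate Douglas--Rachford algorithm for two-sets convex feasibility problems. \emph{J. Global Optim.}, 2023.
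\bibitem{Drori} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity} 39, 2017.
\bibitem{Gilbert} E.~G.~Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM J. Control} 4, 1966.
\bibitem{GL} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
\bibitem{HWP} J.~Halbey, K.~Welzel and S.~Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
\bibitem{IMCWP} G.~Iommazzo, D.~Mart\'inez-Rubio, F.~Criado, E.~Wirth and S.~Pokutta. Linear convergence of the Frank--Wolfe algorithm over product polytopes. arXiv:2505.11259.
\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{LJSP} S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt and P.~Pletscher. Block-coordinate Frank--Wolfe optimization for structural SVMs. \emph{ICML}, 2013.
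\bibitem{Lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
\bibitem{LZ} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{LSW} Y.~T.~Lee, A.~Sidford and S.~C.~Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
\bibitem{LM} P.-L.~Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pokutta} S.~Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621.
\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{Welling} M.~Welling. Herding dynamical weights to learn. \emph{ICML}, 2009.
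\end{thebibliography}

\end{document}
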